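\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}[block]{\filcenter\scshape}{\thesection.}{0.5em}{}
\titleformat{\subsection}[block]{\filcenter\scshape}{\thesubsection.}{0.5em}{}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ccC}{\mathscr C}
\newcommand{\ccK}{\mathscr K}
\newcommand{\ccL}{\mathscr L}
\newcommand{\ccM}{\mathscr M}
\newcommand{\ccT}{\mathscr T}
\newcommand{\cF}{\mathcal F}
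\newcommand{\cO}{\mathcal O}
\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tod}{\stackrel{\mathscr D}{\longrightarrow}}

\title{\Large\textsc{On the last eigenvalue gap in CUSUM tests for Hilbert space data: a counterexample and a dependence threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the CUSUM test for a change in the mean that projects a Hilbert space time series on $d$ principal components of a Bartlett-type long run covariance estimate. \citet{torg} reduced the usual separation of the eigenvalues to the single gap $\lambda_d>\lambda_{d+1}$. We show that this last gap cannot be removed from his theorem, and we determine the order of dependence at which it becomes necessary.

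For every long run covariance with $\lambda_d=\lambda_{d+1}>0$, every kernel in a standard class and every bandwidth $h\to\infty$, $h=o(n)$, we construct a bounded noise that satisfies all the other assumptions. Along a subsequence of sample sizes, the test attains the largest asymptotic size that the spectrum permits. For polynomial bandwidths the $\ccL^4$ coupling coefficients of this noise are $\cO(1/(\sqrt m\log m))$. This rate is sharp: for such bandwidths and for Bernoulli shifts satisfying an $\ccL^4$ mixingale condition, as our example does, the rate $o(1/(\sqrt m\log m))$ gives the usual null limit whenever $\lambda_d>0$. Both results extend to change-aligned principal components.
\end{abstract}

\section{Introduction}

Many change point tests for \textit{functional data} first project the observations on the leading eigenfunctions of an estimated (long run) covariance operator, cf., e.g., \citet{berkes09}, \citet{hk}, \citet{ak} and \citet{hkr}. Their main attraction is a null limit that is free of nuisance parameters. This limit is traditionally derived for distinct leading eigenvalues, an assumption which is still in use \citep[Theorem 3.2]{krw}. Building on \citet{reimherr}, \citet{torg} showed that it is enough to have
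\begin{equation}\label{eq:gap}
\lambda_d>\lambda_{d+1},
\end{equation}
where $d$ is the number of projections. We ask how much further one can go.

One might expect \eqref{eq:gap} to be superfluous as well. If it fails, then the test selects a random part of a multiple eigenspace, but all fixed directions in that eigenspace lead to the same limit. Moreover, the selection is driven by the fluctuations of the covariance estimate, which involves only nearby pairs of observations and seems to know nothing about the global shape of the CUSUM process.

Our main result shows that this expectation is wrong for the usual Bartlett-type estimates. For any spectrum with $\lambda_d=\lambda_{d+1}>0$ and a given kernel and bandwidth, we construct a bounded short memory noise that meets every other assumption of \citet{torg}. Along a subsequence, one empirical principal component points asymptotically in the direction that maximizes the CUSUM statistic. In other words, the component aligns itself with a change that is not there. No consistent covariance estimate can produce a larger asymptotic size.

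We also show that the dependence in this example is as weak as it can be, up to a constant factor. Let $\nu(m)$ be the coupling coefficients known from $\ccL^4$-$m$-approximability and let $h$ be the bandwidth. Under a mixingale condition, the gap can be dropped if
\[
\sum_{m=1}^n\frac{\nu(m)}{\sqrt{m+h}}\longrightarrow0,
\]
whereas in our example this sum stays bounded. For polynomial bandwidths the threshold is therefore $\nu(m)\asymp1/(\sqrt m\log m)$.

The logarithm reflects the way the example works. A weak signal cannot steer the eigenvectors as long as the estimate has its ordinary Gaussian fluctuations of order $(h/n)^{1/2}$. The noise therefore first \textit{cancels} these fluctuations by a negative feedback, whose cost is spread over about $\log(n/h)$ time scales. A much smaller telescoping term then \textit{steers} the eigenvector.

The closest results on these fluctuations are the central limit theorems of \citet{bhr}, under a decay condition on $\nu$, and of \citet{lw} and \citet{vd}, under summable physical dependence coefficients. Our positive result uses finitely dependent approximations, as they do, together with the doubling argument of \citet{pu}. Superposing perturbations on widely separated scales, and using telescoping terms for this purpose, are familiar devices in counterexamples to limit theorems for partial sums, cf.\ \citet{dv}, \citet{volny} and \citet{dedecker}. Here the partial sums keep their Brownian limit and the covariance estimate remains consistent. The effect of nearly repeated eigenvalues on a different problem, testing a principal direction with independent data, is studied by \citet{prv}. We are not aware of an earlier counterexample or threshold for the CUSUM test.

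Throughout, $H$ is a real separable Hilbert space, possibly of finite dimension, and $(x\otimes y)z=\langle y,z\rangle x$. We write $\|\cdot\|$ for the norm of a vector and for the Hilbert--Schmidt norm of an operator or a matrix. For random elements we set $\|X\|_r=(E\|X\|^r)^{1/r}$.

Section \ref{sec:model} introduces the model and Section \ref{sec:pca} the statistic. The counterexample and its sharpness are stated in Section \ref{sec:main} and carried over to change-aligned components in Section \ref{sec:aligned}. The construction and all proofs are given in Section \ref{sec:proofs}.

\section{Model and dependence conditions}\label{sec:model}

We observe $\eta_i=\mu_i+\eps_i$, $1\le i\le n$, with means $\mu_i\in H$ and a centered stationary noise. All our statements concern the null hypothesis
\[
H_0:\ \mu_1=\ldots=\mu_n.
\]
Let $\{\zeta_i\}_{i\in\mZ}$ be i.i.d.\ innovations and let $\cF_i$ be generated by $\zeta_j$, $j\le i$.

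\begin{definition}
A \textit{shift} is a centered Hilbert space valued sequence $x_i=f(\zeta_i,\zeta_{i-1},\ldots)$ with $f$ measurable and $\|x_0\|_4<\infty$. It has \textit{window} $w$ if $x_i$ depends only on $\zeta_j$, $i-w<j\le i$. Let $x_0^{(m)}$ be obtained from $x_0$ by replacing all $\zeta_j$, $j\le-m$, with independent copies. We set
\[
\nu_x(m)=\|x_0-x_0^{(m)}\|_4,\qquad \psi_x(m)=\|E(x_m|\cF_0)\|_4
\]
and, for a bandwidth $h=h_n$,
\[
\Theta(x)=\sum_{k\ge0}2^{k/2}\psi_x(2^k-1),\qquad
\Lambda_n(x)=\sum_{m=1}^n\frac{\nu_x(m)}{\sqrt{m+h}}.
\]
\end{definition}

All four quantities are subadditive in $x$. The sequence $\psi_x$ is nonincreasing and $\psi_x\le\nu_x$. The condition $\Theta(x)<\infty$ is equivalent to $\sum_m\psi_x(m)/\sqrt m<\infty$, which is a \textit{mixingale} condition in the spirit of \citet{mcleish}. It holds, e.g., for all shifts that are martingale differences with respect to $\{\cF_i\}$. We use $\Theta$ to control linear statistics and $\Lambda_n$ to control quadratic ones. Recall that $\ccL^4$-$m$-approximability means $\sum_m\nu_x(m)<\infty$.

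\section{Principal components and the CUSUM statistic}\label{sec:pca}

The long run covariance operator $\ccC=\sum_{r\in\mZ}E[\eps_0\otimes\eps_r]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\ldots\ge0$ and orthonormal eigenvectors $v_j$. (In finite dimension we append zero eigenvalues.) Its Bartlett-type estimate is
\[
\hat\ccC=\hat\ccC(\eta)=\frac1n\sum_{i,j=1}^n\ccK\Big(\frac{i-j}h\Big)(\eta_i-\bar\eta_n)\otimes(\eta_j-\bar\eta_n).
\]
The following assumption is in force throughout. It covers the Bartlett and Parzen kernels as well as the indicator of $[-1,1]$.

\begin{assumption}\label{ass:kernel}
The kernel $\ccK$ is symmetric and piecewise continuous, vanishes outside $[-1,1]$ and satisfies $|\ccK(t)-1|\le c|t|$ for some $c$. The bandwidths $h=h_n$ are deterministic integers with $h\to\infty$ and $h=o(n)$.
\end{assumption}

Let $\hat\lambda_1\ge\hat\lambda_2\ge\ldots$ be the largest eigenvalues of $\hat\ccC$, with any measurable choice of orthonormal eigenvectors $\hat v_j$. With $S_k=n^{-1/2}\sum_{i\le k}(\eta_i-\bar\eta_n)$ we set
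\[
Z_j(k)=\sum_{r\le j}\frac{\langle S_k,v_r\rangle^2}{\lambda_r},\qquad
\hat Z_j(k)=\sum_{r\le j}\frac{\langle S_k,\hat v_r\rangle^2}{|\hat\lambda_r|},\qquad
\hat\ccT^{(j)}=\max_{1\le k<n}\hat Z_j(k)^{1/2}.
\]
The test compares $\hat\ccT^{(d)}$, for a fixed $d$, with the quantiles of
\[
\ccM_d=\sup_{0\le t\le1}\Big(\sum_{r\le d}\mathscr B_r^2(t)\Big)^{1/2},
\]
where the $\mathscr B_r$ are independent standard Brownian bridges. Apart from \eqref{eq:gap}, the conditions of \citet[Theorem 4.3]{torg} are the following, where we state the last one for all dimensions at once:
\begin{equation}\label{eq:cond}
\begin{gathered}
\sum_{r\in\mZ}\|E[\eps_0\otimes\eps_r]\|<\infty,\qquad \|\hat\ccC-\ccC\|=o_P(1),\qquad \max_k\|S_k\|=\cO_P(1),\\
\max_kZ_j(k)^{1/2}\tod\ccM_j\quad\text{whenever }\lambda_j>0.
\end{gathered}
\end{equation}
Given \eqref{eq:cond}, his Proposition 4.2 yields
\begin{equation}\label{eq:known}
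\max_k|\hat Z_j(k)-Z_j(k)|=o_P(1)\qquad\text{if }\lambda_j>\lambda_{j+1},
\end{equation}
and hence $\hat\ccT^{(j)}\tod\ccM_j$ for such $j$. This is true for any consistent self-adjoint estimate of $\ccC$.

We always assume that $\lambda:=\lambda_d>0$ and write
\[
I=\{j:\lambda_j=\lambda\}=\{p+1,\ldots,p+q\},\qquad V=\operatorname{span}\{v_j:j\in I\}.
\]
The projection on $V$ is denoted by $P_V$. Thus \eqref{eq:gap} fails exactly if $d<p+q$. Since $\hat\ccT^{(d)}\le\hat\ccT^{(p+q)}$ and there is a gap after $\lambda_{p+q}$, conditions \eqref{eq:cond} imply
\begin{equation}\label{eq:worst}
\limsup_{n\to\infty}P(\hat\ccT^{(d)}>t)\le P(\ccM_{p+q}>t),\qquad t>0.
\end{equation}

\section{Asymptotic behavior without the last gap}\label{sec:main}

Our main theorem says that the crude bound \eqref{eq:worst} is attained.

\begin{theorem}\label{thm:counter}
Let $\ccC$ be any positive semidefinite trace class operator with $\lambda_d=\lambda_{d+1}>0$, and let $\ccK$ and $h$ satisfy Assumption \ref{ass:kernel}. There are a bounded shift $\eps$ with long run covariance $\ccC$ and sample sizes $n_k\to\infty$ such that the following holds under $H_0$.
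\begin{enumerate}
\item[(i)] Conditions \eqref{eq:cond} are satisfied. Moreover, $\Theta(\eps)<\infty$, $\sqrt m\,\nu_\eps(m)\to0$ and $\Lambda_n(\eps)=\cO(1)$.
\item[(ii)] If $h=\cO(n^\alpha)$ for some $\alpha<1$, then $\nu_\eps(m)=\cO(1/(\sqrt m\log m))$.
\item[(iii)] Along $n=n_k$ we have $\hat\ccT^{(d)}\tod\ccM_{p+q}$. In particular, \eqref{eq:worst} is an equality for every $t>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d=1$ and the nominal level $10\%$, so that the critical value is about $1.224$. By the formulas of \citet{kiefer}, the limiting rejection probability in (iii) is about $28\%$ if the first eigenvalue is double and about $50\%$ if it is triple. For any $d$ and any level it tends to one as the multiplicity $q$ grows. The failure occurs already in $H=\mR^2$.
\end{remark}

Next, we show that $\cO(1)$ cannot be replaced by $o(1)$ in (i).

\begin{theorem}\label{thm:positive}
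Let $\eps$ be a shift with $\Theta(\eps)<\infty$, $\Lambda_n(\eps)\to0$ and $\lambda_d>0$, and let Assumption \ref{ass:kernel} hold. Then $\hat\ccT^{(d)}\tod\ccM_d$ under $H_0$, whether or not \eqref{eq:gap} is satisfied.
\end{theorem}

By dominated convergence, both dependence conditions hold for every bandwidth if $\sum_m\nu_\eps(m)/\sqrt m<\infty$. For polynomial bandwidths, such as $h=\lfloor n^{1/5}\rfloor$ in the simulations of \citet{torg}, the two theorems meet at an explicit rate.

\begin{corollary}\label{cor:rate}
Let Assumption \ref{ass:kernel} hold with $n^{\alpha_1}\le h\le n^{\alpha_2}$ for large $n$, where $0<\alpha_1\le\alpha_2<1$. Fix a positive semidefinite trace class operator $\ccC$ with $\lambda_d>0$, and consider, under $H_0$, the shifts with long run covariance $\ccC$ and $\Theta(\eps)<\infty$.
\begin{enumerate}
\item[(i)] The limit $\hat\ccT^{(d)}\tod\ccM_d$ holds for all of them with $\nu_\eps(m)=o(1/(\sqrt m\log m))$.
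\item[(ii)] It holds for all of them with $\nu_\eps(m)=\cO(1/(\sqrt m\log m))$ if and only if $\lambda_d>\lambda_{d+1}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The same threshold governs the estimate itself. Under the assumptions of Theorem \ref{thm:positive}, the block $(n/h)^{1/2}P_V\hat\ccC P_V$ has a nondegenerate Gaussian limit after a deterministic centering, see \eqref{eq:expansion} and Lemma \ref{lem:clt}. For the noise of Theorem \ref{thm:counter} there is a deterministic centering after which it tends to zero in probability along $n_k$, see \eqref{eq:final}. Hence the classical limit law of lag-window estimates can fail for a bounded mixingale with $\Lambda_n=\cO(1)$.
\end{remark}

\section{Extension to change-aligned principal components}\label{sec:aligned}

Let $\hat k$ maximize $\|S_k\|$ and set $\hat u=S_{\hat k}/n^{1/2}$ and $\hat s=\operatorname{sign}\langle\hat v_1,\hat u\rangle$. For a fixed $\gamma\in(0,1/2)$, the \textit{change-aligned} statistic $\hat\ccT^{(d)\prime}$ of \citet{torg} is obtained from $\hat\ccT^{(d)}$ by substituting
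\[
\hat v_1'=(\hat v_1+n^\gamma\hat s\hat u)/\|\hat v_1+n^\gamma\hat s\hat u\|
\]
for $\hat v_1$. This correction does not move the threshold.

\begin{corollary}\label{cor:aligned}
Theorems \ref{thm:counter} and \ref{thm:positive} and Corollary \ref{cor:rate} remain true with $\hat\ccT^{(d)\prime}$ in place of $\hat\ccT^{(d)}$.
\end{corollary}

\section*{Conclusion}

Unlike the gaps among the first $d$ eigenvalues, the last gap is needed under conditions \eqref{eq:cond}, even for Bartlett-type estimates and bounded noise. Within our mixingale class it can be traded for $\Lambda_n=o(1)$, but not for $\Lambda_n=\cO(1)$. The example is tailored to the kernel and the bandwidth and acts on a sparse sequence of large samples, so it does not suggest that such failures are common in practice. We have not treated fewer than four moments, data-driven bandwidths or the ordinary sample covariance, and we have not looked for a critical constant at the threshold.

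\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $c$ denotes constants that depend at most on $\ccK$ and $q$. We take $n\ge h$ and, without loss of generality, $\eta_i=\eps_i$.

\subsection{Linear and quadratic forms}

\begin{lem}\label{lem:linear}
Let $x,y$ be shifts with finite $\Theta$.
\begin{enumerate}
\item[(a)] For real $a_i$ it holds that $\big\|\max_{l\le N}\|\sum_{i=1}^la_ix_i\|\big\|_4\le c\Theta(x)(\sum_{i=1}^Na_i^2)^{1/2}$.
\item[(b)] Let $l\ge0$, let $z_i$ be $\cF_{i-2^l}$-measurable and set $x_i^\circ=x_i-E(x_i|\cF_{i-2^l+1})$. Then
\[
\Big\|\sum_{i=1}^Nx_i^\circ\otimes z_i\Big\|_2\le c\Theta(x)\sqrt N\max_i\|z_i\|_4.
\]
If $x$ has an integer window $w<2^l$, then $x^\circ=x$ and the bound holds for the $\ccL^4$ norm of the sum.
\item[(c)] It holds that $\sum_{r\in\mZ}\|E[x_0\otimes y_r]\|\le\Theta(x)\Theta(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $x_i=\sum_{k\ge0}x_{i,k}$ with
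\[
x_{i,k}=E(x_i|\cF_{i-2^k+1})-E(x_i|\cF_{i-2^{k+1}+1}),\qquad\|x_{i,k}\|_4\le2\psi_x(2^k-1).
\]
Along each residue class of $i$ modulo $2^k$ these are martingale differences. By the Burkholder and Doob inequalities, the maximal partial sum of Hilbert space martingale differences $\xi_i$ has $\ccL^r$ norm at most $c(\sum\|\xi_i\|_r^2)^{1/2}$ for $r=2,4$. Adding the $2^k$ classes costs a factor $2^{k/2}$ by Cauchy--Schwarz, and summation over $k$ gives (a).

For (b), note that $x_i^\circ=\sum_{k<l}x_{i,k}$. For $k<l$ the products $x_{i,k}\otimes z_i$ are martingale differences along the same classes, with $\ccL^2$ norm at most $\|x_{i,k}\|_4\|z_i\|_4$. If $w<2^l$, the two factors are independent and this also bounds the $\ccL^4$ norm.

For (c), let $\mathcal P_j=E(\cdot|\cF_j)-E(\cdot|\cF_{j-1})$. Orthogonality gives $\sum_{m\ge M}\|\mathcal P_0x_m\|_2^2\le\psi_x(M)^2$. Hence $\sum_{m\ge0}\|\mathcal P_0x_m\|_2\le\Theta(x)$, by Cauchy--Schwarz on dyadic blocks. Now use $E[x_0\otimes y_r]=\sum_jE[\mathcal P_jx_0\otimes\mathcal P_jy_r]$.
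\end{proof}

We write $\ccK_r=\ccK(r/h)$ and define the bilinear expressions
\begin{align*}
Y_i(x,y)&=x_i\otimes y_i+\sum_{r=1}^h\ccK_r(x_i\otimes y_{i-r}+x_{i-r}\otimes y_i),\\
U_N(x,y)&=\sum_{i=1}^N\big(Y_i(x,y)-EY_i(x,y)\big),\qquad
Q(x,y)=\sum_{i,j=1}^n\ccK_{i-j}\,x_i\otimes y_j.
\end{align*}
If $x=y$, we write only one argument.

\begin{lem}\label{lem:quad}
Let $x,y$ be shifts with finite $\Theta$ and set $\Xi=\Theta(x)\Theta(y)+\Theta(x)\Lambda_n(y)+\Lambda_n(x)\Theta(y)$. Then
\begin{align}
\|U_n(x,y)\|_2&\le c\,\Xi\sqrt{nh},\label{eq:q1}\\
\Big\|Q(x,y)-\sum_{i=1}^nY_i(x,y)\Big\|_2&\le c\,\Xi h,\label{eq:q2}\\
\|n\hat\ccC(x)-Q(x)\|_2&\le c\,\Theta(x)^2h.\label{eq:q3}
\end{align}
\end{lem}

\begin{proof}
\textit{Step 1: short sums.} Let $N\le h$. We claim that $\sum_{i=1}^NY_i(x,y)$, and also its part consisting of the terms with $i-r\le0$, has $\ccL^2$ norm at most $c\Xi h$. The second claim with $N=h$ is \eqref{eq:q2}. Both sums are linear in the kernel, which we split into the triangle $(1-|t|)_+$ and a remainder.

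For the triangle, the analogue of $Q$ over an interval $\mathcal I$ equals
\[
Q_{\mathcal I}=\frac1h\sum_{t\in\mZ}\Big(\sum_{i\in\mathcal I\cap(t,t+h]}x_i\Big)\otimes\Big(\sum_{j\in\mathcal I\cap(t,t+h]}y_j\Big).
\]
Lemma \ref{lem:linear}(a) gives $\|Q_{\mathcal I}\|_2\le c\Xi h$ if $|\mathcal I|\le2h$. The two sums in question are $Q_{(-h,N]}-Q_{(-h,0]}$ and $Q_{(-h,N]}-Q_{(-h,0]}-Q_{(0,N]}$.

The remainder is bounded by $c|t|$ and has no diagonal term. By symmetry we consider only the products $x_i\otimes y_{i-r}$. In either sum the lags $2^l\le r<2^{l+1}$, where $2^l\le h$, contribute $\sum_{i\le N}x_i\otimes z_i$ with $\cF_{i-2^l}$-measurable $z_i$ and $\|z_i\|_4\le c\Theta(y)2^{3l/2}/h$. By Lemma \ref{lem:linear}(b), the $\ccL^2$ norm of this contribution is at most
\[
c\big(\Theta(x)\sqrt h+h\psi_x(2^l-1)\big)\Theta(y)2^{3l/2}/h.
\]
Monotonicity gives $2^l\psi_x(2^l-1)\le\sum_{m=0}^h\psi_x(m)\le\Theta(x)+\sqrt{2h}\Lambda_n(x)$. Summation over $l$ proves the claim.

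\textit{Step 2: conditional means.} Let $h\le N\le n$ and $b_N=\|E(U_N|\cF_0)\|_2$. We can write $\sum_{i=h+1}^NY_i=\sum_{i,j=1}^Na_{ij}\,x_i\otimes y_j$, where $|a_{ij}|\le c$ and $a_{ij}=0$ for $|i-j|>h$. Let a star indicate that all $\zeta_j$, $j\le0$, are replaced by independent copies. The starred sum has the same mean and is independent of $\cF_0$. It differs from the original one by
\[
\sum_i(x_i-x_i^*)\otimes\sum_ja_{ij}y_j+\sum_j\Big(\sum_ia_{ij}x_i^*\Big)\otimes(y_j-y_j^*).
\]
Using Lemma \ref{lem:linear}(a) for the inner sums and Step 1 for $Y_1,\ldots,Y_h$, we get
\[
b_N\le c\Xi h+c\sqrt h\sum_{m=1}^N\big(\Theta(y)\nu_x(m)+\Theta(x)\nu_y(m)\big).
\]
The sum of $(2^jh)^{-1/2}$ over all $j\ge0$ with $2^jh\ge m$ is at most $c(m+h)^{-1/2}$. Therefore
\begin{equation}\label{eq:bsum}
\sum_{j\ge0:\,2^jh\le n}b_{2^jh}/\sqrt{2^jh}\le c\Xi\sqrt h.
\end{equation}

\textit{Step 3: doubling.} As in \citet{pu}, stationarity gives $\|U_{2N}\|_2^2\le2\|U_N\|_2^2+2\|U_N\|_2b_N$, and thus
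\[
\frac{\|U_{2N}\|_2}{\sqrt{2N}}\le\frac{\|U_N\|_2}{\sqrt N}+\frac{b_N}{2\sqrt N}.
\]
Step 1 and \eqref{eq:bsum} yield $\|U_N\|_2\le c\Xi\sqrt{Nh}$ for $N=2^jh\le n$. We obtain \eqref{eq:q1} by splitting $\{1,\ldots,n\}$ into intervals of distinct lengths $2^jh$ and one interval of length less than $h$.

Finally, put $\kappa_i=\sum_{j=1}^n\ccK_{i-j}$, so that $|\kappa_i|\le ch$, and $z=\sum_{i=1}^n\kappa_ix_i$. Then
\[
n\hat\ccC(x)-Q(x)=\Big(\sum_{i=1}^n\kappa_i\Big)\bar x_n\otimes\bar x_n-\bar x_n\otimes z-z\otimes\bar x_n,
\]
and \eqref{eq:q3} follows from Lemma \ref{lem:linear}(a).
\end{proof}

Let $\ccC_n=EY_0(\eps)=\sum_r\ccK_rE[\eps_0\otimes\eps_r]$. If $\Theta(\eps)<\infty$ and $\Lambda_n(\eps)=\cO(1)$, then the two lemmas and dominated convergence give
\begin{equation}\label{eq:expansion}
\hat\ccC=\ccC_n+U_n(\eps)/n+\cO_P(h/n),\quad U_n(\eps)/n=\cO_P(\sqrt{h/n}),\quad\|\ccC_n-\ccC\|\to0.
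\end{equation}
Let $B_n$ be the polygonal path with $B_n(k/n)=(\lambda_j^{-1/2}\langle S_k,v_j\rangle)_{j\le p+q}$, $0\le k\le n$, and let $B$ be a standard Brownian bridge in $\mR^{p+q}$. We split a path $b=(b',b'')$ into its first $p$ and its last $q$ coordinates. We also set
\[
G_n=(nh)^{-1/2}\big(\langle U_n(\eps)v_i,v_j\rangle\big)_{i,j\in I}.
\]

\begin{lem}\label{lem:clt}
If $\Theta(\eps)<\infty$, then $B_n\tod B$ in the uniform topology. If also $\Lambda_n(\eps)\to0$, then $(G_n,B_n)\tod(G,B)$, where $G$ is independent of $B$ and has a nondegenerate Gaussian law on the symmetric $q\times q$ matrices.
\end{lem}

\begin{proof}
We first replace $\eps$ by a bounded shift $x$ with a finite window $w$, keeping the $v_j$ and $\lambda_j$. Let $\Sigma$ be the long run covariance matrix of its first $p+q$ coordinates. Consider a linear combination of entries of $(nh)^{-1/2}U_n(x)$ and of finitely many sums $n^{-1/2}\sum_{i\le nt}\langle x_i,v_j\rangle$. Grouping the time indices into blocks of length $h$ writes it as a sum of $\lceil n/h\rceil$ centered variables, which are $2$-dependent once $h\ge w$.

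A product of eight coordinates of $x$ has mean zero unless each time index is within distance $w$ of another one. For one block this leaves $\cO(h^4)$ products, and likewise $\cO(h^2)$ products of four coordinates. Hence the block variables have fourth moments $\cO(h^2/n^2)$. Their variances have a bounded sum and Lyapunov's condition holds. By the central limit theorem for finitely dependent arrays \citep{orey}, it remains to identify the limiting covariances.

Third and fourth cumulants of $x$ vanish unless all indices are within distance $3w$, so they contribute $\cO(n)$ before normalization. In particular, the covariances between quadratic and linear terms are $\cO(h^{-1/2})$. Since $h^{-1}\sum_r\ccK_r\ccK_{r+s}\to\int\ccK^2$ for fixed $s$, the covariance of the entries $(i,j)$ and $(k,l)$ of $(nh)^{-1/2}U_n(x)$ tends to
\begin{equation}\label{eq:cov}
(\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk})\int\ccK^2.
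\end{equation}
The partial sums have the limiting covariances of a Brownian motion with covariance $\Sigma$, and they are tight by Lemma \ref{lem:linear}(a). This proves joint convergence, with independent limits, for $x$.

Now let $\eps_i^{[w]}=E(\eps_i|\zeta_{i-w+1},\ldots,\zeta_i)$. Conditional expectations given sets of innovations commute, so $\psi_{\eps^{[w]}}\le\psi_\eps$. Dominated convergence gives $\Theta(\eps-\eps^{[w]})\to0$ as $w\to\infty$. For shifts with window $w$ we have $\Theta\le c\sqrt w\|\cdot\|_4$. After truncating and recentering, we thus find for each $\delta>0$ a bounded $x$ with finite window and $\Theta(\eps-x)\le\delta$.

By Lemma \ref{lem:linear}, replacing $\eps$ with $x$ changes $B_n$ by $\cO(\delta)$ in $\ccL^4$, uniformly in $n$, and changes the long run covariance by $\cO(\delta)$. If $\Lambda_n(\eps)\to0$, then $\Lambda_n(\eps-x)\to0$, because $\Lambda_n(x)\to0$. Applying \eqref{eq:q1} to $U_n(\eps)-U_n(x)=U_n(\eps-x,\eps)+U_n(x,\eps-x)$ gives
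\[
\limsup_n(nh)^{-1/2}\|U_n(\eps)-U_n(x)\|_2=\cO(\delta).
\]
Both assertions follow as $\delta\to0$ \citep[Theorem 3.2]{bill}. The covariances of $G$ are given by \eqref{eq:cov} with $\Sigma=\lambda\Id$, so its entries on and above the diagonal are independent with positive variances.
\end{proof}

Together with Lemma \ref{lem:linear} and \eqref{eq:expansion}, this shows that
\begin{equation}\label{eq:implies}
\Theta(\eps)<\infty\ \text{ and }\ \Lambda_n(\eps)=\cO(1)\quad\text{imply \eqref{eq:cond}}.
\end{equation}
We also need the following standard reduction to the multiple eigenspace.

\begin{lem}\label{lem:pert}
There are $s_0,c>0$, depending on $\ccC$ and $d$, with the following property. Let $P$ be an orthogonal projection of rank $q$ with $\|\hat\ccC-\ccC\|+\|P-P_V\|\le s_0$, and set $s=\|(\Id-P)\hat\ccC P\|$. Then the range of $P$ has an orthonormal basis $\tilde v_j$, $j\in I$, with
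\[
\|\tilde v_j-\hat v_j\|\le cs,\qquad\Big\|P\hat\ccC P-\sum_{j\in I}\hat\lambda_j\,\tilde v_j\otimes\tilde v_j\Big\|\le cs^2.
\]
\end{lem}

\begin{proof}
Put $P'=\Id-P$ and note that $s\le cs_0$ and $|\hat\lambda_j-\lambda|\le s_0$ for $j\in I$. The operator $P'\hat\ccC P'$ is within $cs_0$ of $\ccC-\lambda P_V$, whose spectrum does not contain $\lambda$. For small $s_0$ the inverse of $P'\hat\ccC P'-\hat\lambda_j\Id$ therefore has operator norm at most $c$. The eigenvalue equation reads
\[
(P'\hat\ccC P'-\hat\lambda_j)P'\hat v_j=-P'\hat\ccC P\hat v_j,\qquad
(P\hat\ccC P-\hat\lambda_j)P\hat v_j=-P\hat\ccC P'\hat v_j.
\]
The first identity gives $\|P'\hat v_j\|\le cs$, and then both sides of the second have norm at most $cs^2$. The Gram matrix of the $P\hat v_j$ is $\Id+\cO(s^2)$, so orthonormalization moves them by $\cO(s^2)$. The resulting basis has both properties.
\end{proof}

\subsection{The counterexample}

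In this subsection $d<p+q$, and hence $q\ge2$. We use innovations $\zeta_i=(\sigma_i,\chi_i,\omega_i)$ with independent components. Here $\sigma_i$ is uniform on the sphere of radius $\sqrt q$ in $\mR^q$, $\chi_i=(\chi_{ij})_{j\notin I}$ consists of independent symmetric signs, and $\omega_i$ is uniform on $(0,1)$.

An $\mR^q$-valued shift $x$ is \textit{equivariant} if, for every orthogonal matrix $O$, replacing all $\sigma_j$ by $O\sigma_j$ turns $x_i$ into $Ox_i$. It is \textit{admissible} if it is also bounded and has a finite window. Cross-covariance matrices of equivariant shifts commute with every $O$ and are therefore multiples of $\Id$. Taking $O=-\Id$ shows that such shifts are uncorrelated with all $\chi_{ij}$. If $\Theta(x)<\infty$, we denote the long run covariance of $x$ by $\rho(x)^2\Id$. Then $\rho$ is a seminorm, $\rho(\sigma)=1$, and $\rho\le\Theta$ by Lemma \ref{lem:linear}(c).

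For $\rho(x)>0$, let $B_{n,t}(x)$ be the polygonal CUSUM path of the sample
\[
(\chi_{i1},\ldots,\chi_{ip},\,x_i/\rho(x)),\qquad t-n<i\le t.
\]
By Lemma \ref{lem:clt}, $B_{n,n}(x)\tod B$. For a continuous path $b=(b',b'')$ let $t^*$ be the first maximizer of $\|b(t)\|$ and define
\[
\Phi(b)=b''(t^*)\otimes b''(t^*)/\|b''(t^*)\|^2,
\]
with $\Phi(b)=0$ if $b''(t^*)=0$. This is the projection that we want the test to select. It satisfies $\Phi(b',Ob'')=O\Phi(b)O^\top$.

A continuous Gaussian process on a $\sigma$-compact metric space has almost surely at most one maximizer if all its increments have positive variance \citep[Lemma 2.6]{kp}. Applied to $\langle B(t),v\rangle$, $0<t<1$, $\|v\|=1$, this shows that $\|B\|$ has a unique maximizer. Since $q\ge2$, the bridge $B''$ has no zero in $(0,1)$. Thus, almost surely, $\Phi(B)$ has rank one and $\Phi$ is continuous at $B$. By the continuous mapping theorem and the boundedness of $\Phi$,
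\begin{equation}\label{eq:phi}
b_n\tod B,\quad\|b_n-\tilde b_n\|_\infty=o_P(1)\quad\Longrightarrow\quad E\|\Phi(b_n)-\Phi(\tilde b_n)\|\to0,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum over $[0,1]$.

The next proposition carries out the construction for one sample size. We set
\[
R=n/h,\qquad D=\log R,\qquad N_0=h\lceil R^{2/3}\rceil,\qquad\tau=\sqrt{nh}/D^3.
\]

\begin{proposition}\label{prop:step}
Let $x$ be admissible with $\Theta(x-\sigma)\le1/2$ and let $0<\delta<1$. For every sufficiently large $n$ there are an admissible $e$, a number $a$ and a random variable $W\in[1,D]$ such that:
\begin{enumerate}
\item[(a)] $\|e_i\|\le\delta$, $\Theta(e)\le\delta$, and $e$ has window $nR$;
\item[(b)] $\nu_e(m)\le c/(D\sqrt{\max(m,N_0)})$ for all $m\ge1$, where $c$ does not depend on $x$, $\delta$ or $n$;
\item[(c)] with probability at least $1-\delta$,
\[
\Big\|\frac{n\hat\ccC(x+e)-a\Id}{\tau W}-\Phi(B_{n,n}(x))\Big\|\le\delta.
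\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w$ be an integer window of $x$. We keep $x$ and $\delta$ fixed and let $n\to\infty$, so we may assume $w\le h$ and $4h\le N_0$. Note that $\Theta(x)\le\sqrt q+1/2$ and $\rho(x)\ge1/2$.

\textit{Step 1: two preliminary facts.} Put $\tilde Y_i=Y_i(x)-EY_i(x)$. For large $n$ we have
\begin{equation}\label{eq:four}
\Big\|\sum_{i=1}^N\tilde Y_i\Big\|_4\le c\sqrt{Nh}\qquad\text{for all }N\ge1.
\end{equation}
Indeed, fix $l$ with $2^l>w$. The terms with lag $r\ge2^l$ are centered, and Lemma \ref{lem:linear}(a),(b) bounds their sum by $c\Theta(x)^2\sqrt{Nh}$. The other terms, after centering, form a sequence whose bound and window do not depend on $n$. Their sum has $\ccL^4$ norm at most $c_x\sqrt N$, which is below $\sqrt{Nh}$ for large $n$.

Next, define
\[
u_i=\frac1h\sum_{r=1}^h\ccK_r\sigma_{i-r},\qquad z_i=\sum_{|r|\le h}\ccK_rx_{i-r},
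\]
so that $\|u_i\|_4\le c/\sqrt h$ and $\|z_i\|_4\le c\sqrt h$. Write $E[\sigma_0\otimes x_s]=\beta_s\Id$, where $\beta_s=0$ unless $0\le s<w$. Then $E[u_i\otimes z_i]=\theta\Id$ with
\[
\theta=\sum_s\beta_s\,\frac1h\sum_{r=1}^h\ccK_r\ccK_{r-s}\longrightarrow\Big(\sum_s\beta_s\Big)\int_0^1\ccK^2.
\]
The Cauchy--Schwarz inequality for long run covariances gives $|\sum_s\beta_s-1|\le\rho(\sigma)\rho(x-\sigma)\le1/2$. Hence $\theta\ge\frac13\int_0^1\ccK^2>0$ for large $n$.

\textit{Step 2: definition of $e$.} Fix an integer $L\ge2$ with $2/L+\exp(-(L^2-2)/L)\le\delta/2$. Call $i$ a \textit{marker} if $\omega_i\le1/(Ln)$. Let $\ell_t$ be the distance from $t$ to the last marker $i\le t$, capped at $L^2n$, and put
\[
W_t=L^{\ell_t/n},\qquad\Gamma_t=W_t\,\Phi(B_{n,t}(x)),\qquad W=W_n.
\]
Then $1\le W_t\le L^{L^2}\le D$ for large $n$. We use the delayed averages and the scales
\[
(\Av_NX)_i=\frac1N\sum_{s=0}^{N-1}X_{i-2h-s},\qquad N_j=2^jN_0,\quad J=\Big\lfloor\frac{\log_2R}6\Big\rfloor,\quad N_*=\lfloor n/D\rfloor.
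\]
Note that $J\ge cD$ and $N_J\le2nR^{-1/6}$. Define the symmetric matrices
\begin{equation}\label{eq:A}
A_i=-\frac1{2\theta J}\sum_{j=1}^J(\Av_{N_j}\tilde Y)_i+\frac\tau{2\theta}\big[(\Av_{N_*}\Gamma)_i-(\Av_{N_*}\Gamma)_{i-1}\big].
\end{equation}
The sum is the cancelling part and the last term is the steering part. Let $g_i=A_iu_i$, and let $e_i$ be the point nearest to $g_i$ in the closed ball of radius $\delta$ around zero. This truncation is $1$-Lipschitz and commutes with orthogonal maps. Replacing all $\sigma_j$ by $O\sigma_j$ turns $A_i$ into $OA_iO^\top$ and $u_i$ into $Ou_i$, so $e$ is equivariant. The matrix $A_i$ is $\cF_{i-2h}$-measurable, while $(u_i,z_i)$ is independent of $\cF_{i-2h}$.

\textit{Step 3: proof of (a) and (b).} The $j$th cancelling term in \eqref{eq:A} has window $2N_j$. By \eqref{eq:four}, its $\ccL^4$ norm is at most $cD^{-1}(h/N_j)^{1/2}$. For large $n$ the steering term has window $(L^2+1)n\le nR$, and its norm is at most
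\[
c\tau L^{L^2}/N_*\le cL^{L^2}D^{-2}(h/n)^{1/2}\le D^{-1}\big(h/((L^2+1)n)\big)^{1/2}.
\]
Replacing the innovations at lags $m$ and beyond affects only terms whose window exceeds $m$. Summing geometric series, we obtain
\begin{equation}\label{eq:Abound}
\|A_0\|_4\le\frac cD\sqrt{\frac h{N_0}},\qquad\|A_0-A_0^{(m)}\|_4\le\frac cD\sqrt{\frac hm},\qquad\|g_0\|_4\le\frac c{D\sqrt{N_0}},
\end{equation}
where the last bound uses the independence of $A_0$ and $u_0$. For $m\le N_0$, (b) follows from $\nu_e(m)\le2\|g_0\|_4$. For $m>N_0$ the vector $u_0$ is not affected, so $\nu_e(m)\le\|A_0-A_0^{(m)}\|_4\|u_0\|_4$, and (b) follows again.

Given $\cF_{i-h-1}$, the matrix $A_i$ is fixed and $u_i$ is symmetric. Since the truncation is odd, $\psi_e(m)=0$ for $m>h$. Hence $\Theta(e)\le c\sqrt h\|g_0\|_4\le cR^{-1/3}$, which proves (a).

\textit{Step 4: cancellation.} Since $N_0\ge n^{2/3}$, Markov's inequality and \eqref{eq:Abound} give
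\[
P(e_i\ne g_i\text{ for some }1\le i\le n)\le cn\delta^{-4}N_0^{-2}\to0.
\]
By \eqref{eq:q3} for $x+e$, it follows that
\[
n\hat\ccC(x+e)=Q(x)+Q(g,x)+Q(g,x)^\top+Q(g)+\cO_P(h).
\]
Define $a$ by $nEY_0(x)=a\Id$. As $\Lambda_n(x)\to0$, \eqref{eq:q2} gives $Q(x)=a\Id+U_n(x)+\cO_P(h)$. Furthermore,
\[
E\|Q(g)\|\le cnh\|g_0\|_2^2\le cnh/N_0\le c\sqrt{nh}\,R^{-1/6}.
\]
The sums $Q(g,x)$ and $\sum_{i=1}^ng_i\otimes z_i$ differ for at most $2h$ indices $i$, each time by a term of $\ccL^1$ norm at most $c\|g_0\|_2\sqrt h\le c$. We write
\[
g_i\otimes z_i=\theta A_i+X_i,\qquad X_i=A_i(u_i\otimes z_i-\theta\Id).
\]
The matrix $X_i$ is $\cF_{i+h}$-measurable, $E(X_i|\cF_{i-2h})=0$ and $\|X_i\|_2\le c\|A_0\|_2\le cR^{-1/3}$. Terms at distance at least $3h$ are thus orthogonal, and $\|\sum_{i=1}^nX_i\|_2\le c\sqrt{nh}\,R^{-1/3}$. Since $h=\sqrt{nh}\,R^{-1/2}$, we arrive at
\[
n\hat\ccC(x+e)=a\Id+U_n(x)+2\theta\sum_{i=1}^nA_i+\cO_P(\sqrt{nh}\,R^{-1/6}).
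\]
The cancelling part of $2\theta\sum_iA_i$ is a convex combination of sums $-\sum_{i=1}^n\tilde Y_{i-s}$ with $0\le s\le2N_J$. Each of them differs from $-U_n(x)$ by two sums of $s$ consecutive terms. By \eqref{eq:four}, the difference has $\ccL^4$ norm at most $c\sqrt{N_Jh}\le c\sqrt{nh}\,R^{-1/12}=o(\tau)$. The steering part telescopes. Therefore
\begin{equation}\label{eq:cancelled}
n\hat\ccC(x+e)=a\Id+\tau\big[(\Av_{N_*}\Gamma)_n-(\Av_{N_*}\Gamma)_0+o_P(1)\big].
\end{equation}

\textit{Step 5: steering.} By the choice of $L$, with probability at least $1-\delta/2$ there is no marker in $(-n,n]$ and at least one in $(-(L^2-1)n,-n]$. On this event $W_t=WL^{(t-n)/n}$ for $-n\le t\le n$. Consequently $\|(\Av_{N_*}\Gamma)_0\|\le W/L$, and $(\Av_{N_*}\Gamma)_n/W$ is an average of the matrices
\[
L^{-s/n}\,\Phi(B_{n,n-s}(x)),\qquad2h\le s<2h+N_*=o(n).
\]
The distance $\|B_{n,n-s}(x)-B_{n,n}(x)\|_\infty$ is at most $4n^{-1/2}$ times the largest norm of a sum of $s$ consecutive standardized observations in $(-n,n]$. Lemma \ref{lem:linear}(a), applied on $\cO(n/s)$ blocks of length $s$, bounds its $\ccL^4$ norm by a constant multiple of $(s/n)^{1/4}$. Thus \eqref{eq:phi} applies to every sequence $s=s_n$ in the above range, and so it applies uniformly in $s$. Hence the average equals $\Phi(B_{n,n}(x))+o_P(1)$.

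We divide \eqref{eq:cancelled} by $\tau W$. On the marker event, the norm in (c) is at most $1/L+o_P(1)\le\delta/4+o_P(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\textit{Construction.} We start with $x^{[0]}=\sigma$ and $\delta_1=1/4$. At stage $k$ we apply Proposition \ref{prop:step} to $x^{[k-1]}$ and $\delta_k$ with a sample size $n_k$, obtain $e^{[k]}$, and set $x^{[k]}=x^{[k-1]}+e^{[k]}$. We attach the index $k$ to the quantities of this stage and put $w_k=n_kR_k$. For $k\ge2$ we take $n_k>n_{k-1}$ so large that
\begin{equation}\label{eq:sparse}
D_k\ge2D_{k-1},\qquad h_n>w_{k-1}\ \text{ for all }n\ge N_{0,k}.
\end{equation}
Then we choose $\delta_{k+1}\le\delta_k/2$ so small that moving each of $x_1^{[k]},\ldots,x_{n_k}^{[k]}$ by at most $2\delta_{k+1}$ changes $n_k\hat\ccC$ by at most $\delta_k\tau_k$. This is possible because $x^{[k]}$ is bounded. Since $\sum_k\delta_k\le1/2$, the proposition applies at every stage.

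The uniform limit $y=\sigma+\sum_ke^{[k]}$ is bounded and equivariant. It satisfies $\Theta(y-x^{[k-1]})\le2\delta_k$ and $\rho(y)\ge1/2$. We identify $\mR^q$ with $V$ and define
\[
\eps_i=\frac{\sqrt\lambda}{\rho(y)}\,y_i+\sum_{j\notin I}\sqrt{\lambda_j}\,\chi_{ij}v_j.
\]
This shift is bounded because $\ccC$ is of trace class, and $\Theta(\eps)<\infty$. Its two parts are uncorrelated at all lags. Hence its long run covariance is $\ccC$, and $\ccC_n$ commutes with $P_V$.

\textit{Dependence.} By Proposition \ref{prop:step}(a),(b), with $c$ now depending on $\lambda$ too,
\begin{equation}\label{eq:nu}
\nu_\eps(m)\le\sum_{k:\,w_k>m}\frac c{D_k\sqrt{\max(m,N_{0,k})}}.
\end{equation}
Let $k(m)$ be the first $k$ with $w_k>m$. Then \eqref{eq:sparse} gives $\sqrt m\,\nu_\eps(m)\le2c/D_{k(m)}\to0$. If $h=\cO(n^\alpha)$, then $D_k\ge(1-\alpha)\log n_k-\cO(1)$. Since $m<n_{k(m)}^2$, this proves (ii).

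As $\sqrt m\,\nu_\eps(m)$ is bounded, the terms $m\le h_n$ give a bounded contribution to $\Lambda_n(\eps)$. For $h_n<m\le n$ we use \eqref{eq:nu}. A stage with $w_k\le h_n$ contributes nothing. A stage with $N_{0,k}>n$ contributes at most $2c/D_k$, which is summable in $k$. By \eqref{eq:sparse}, at most one stage is left, and it contributes at most
\[
\frac c{D_k}\Big(2+\log\frac{w_k}{N_{0,k}}\Big)\le\frac c{D_k}(2+2D_k)\le4c.
\]
Thus $\Lambda_n(\eps)=\cO(1)$, and (i) follows from \eqref{eq:implies}.

\textit{The limit.} Let $n=n_k$ and $k\to\infty$. We have $B_n=B_{n,n}(y)\tod B$. Since $\Theta(y-x^{[k-1]})\to0$, Lemma \ref{lem:linear}(a) and $\rho\le\Theta$ give $\|B_n-B_{n,n}(x^{[k-1]})\|_\infty=o_P(1)$. Combining \eqref{eq:phi}, Proposition \ref{prop:step}(c) and the choice of $\delta_{k+1}$, we obtain
\begin{equation}\label{eq:final}
\frac{\rho(y)^2}\lambda P_V\hat\ccC P_V=\frac{a_k}nP_V+\frac{W^{[k]}}{D_k^3\sqrt{R_k}}\big(\Phi(B_n)+o_P(1)\big),\qquad1\le W^{[k]}\le D_k.
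\end{equation}
We apply Lemma \ref{lem:pert} with $P=P_V$. By \eqref{eq:expansion} we have $s\le\|\hat\ccC-\ccC_n\|=\cO_P(R_k^{-1/2})$, so $s^2=o_P(D_k^{-3}R_k^{-1/2})$. Hence \eqref{eq:final} remains true with $\sum_{j\in I}\hat\lambda_j\tilde v_j\otimes\tilde v_j$ in place of $P_V\hat\ccC P_V$. It follows that $\tilde v_{p+1}$ is a leading eigenvector of a symmetric matrix $\Phi(B_n)+o_P(1)$. With probability tending to one, $\Phi(B_n)$ is a projection of rank one. Therefore
\[
\hat v_{p+1}\otimes\hat v_{p+1}=\Phi(B_n)+o_P(1).
\]
By convexity, the first maximizer $t^*$ of $\|B_n(t)\|$ is a multiple of $1/n$. Using $\hat\lambda_{p+1}=\lambda+o_P(1)$ and, if $p\ge1$, relation \eqref{eq:known} for $j=p$, we get
\[
\hat Z_{p+1}(nt^*)=\|B_n'(t^*)\|^2+\|\Phi(B_n)B_n''(t^*)\|^2+o_P(1)=\|B_n\|_\infty^2+o_P(1).
\]
Together with \eqref{eq:known} for $j=p+q$, this gives
\[
\|B_n\|_\infty+o_P(1)\le\hat\ccT^{(p+1)}\le\hat\ccT^{(d)}\le\hat\ccT^{(p+q)}=\|B_n\|_\infty+o_P(1),
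\]
and (iii) follows.
\end{proof}

\subsection{Sharpness}

The bias $\ccC_n-\ccC$ may be larger than the fluctuations of $\hat\ccC$. We therefore need a bound on eigenvalue spacings that is uniform over deterministic shifts of a random matrix. Quantitative bounds of this kind for Gaussian matrices are given by \citet{apsss}; the following simple version is sufficient here.

Fix $1\le l<q$. For a symmetric $q\times q$ matrix $X$, let $\gap(X)$ be the difference between its $l$th and $(l+1)$th largest eigenvalues. Let $\Pi(X)$ be the projection on its $l$ leading eigenvectors, with $\Pi(X)=0$ if $\gap(X)=0$.

\begin{lem}\label{lem:spacing}
If $G$ has a bounded density on the symmetric matrices, then
\[
\lim_{t\downarrow0}\,\sup_\Delta P(\gap(\Delta+G)<t)=0,
\]
where the supremum runs over all deterministic symmetric $\Delta$.
\end{lem}

\begin{proof}
Fix $r>0$ and let $\mathcal A=\{X:\|X-\Delta\|\le r,\ 0<\gap(X)<t\}$. In terms of ordered eigenvalues $\xi_1>\ldots>\xi_q$ and eigenvectors, Lebesgue measure is proportional to the product of $\prod_{i<j}(\xi_i-\xi_j)\,d\xi$ and Haar measure. The map $X\mapsto X+kt\Pi(X)$, $k\ge0$, keeps the eigenvectors, translates the eigenvalues and does not decrease any factor $\xi_i-\xi_j$. So the image of $\mathcal A$ has at least the volume of $\mathcal A$.

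For $k=0,\ldots,\lfloor1/t\rfloor$ these images are disjoint, since their gaps lie in $(kt,(k+1)t)$. They are all contained in a ball of radius $r+\sqrt q$. Thus $\mathcal A$ has volume at most $t$ times that of this ball, and $P(\gap(\Delta+G)<t)\le P(\|G\|>r)+c_rt$ with $c_r$ independent of $\Delta$. Let $t\to0$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
In view of \eqref{eq:implies} and \eqref{eq:known}, we may assume that $l=d-p<q$. Let $P_n$ be the projection on the eigenvectors of $\ccC_n$ with indices in $I$. Then $P_n\to P_V$, so there are deterministic isometries $O_n$ from $\mR^q$ onto the range of $P_n$ whose columns converge to $v_{p+1},\ldots,v_{p+q}$. Since $P_n$ commutes with $\ccC_n$, Lemma \ref{lem:pert} applies with $P=P_n$ and $s=\cO_P(\sqrt{h/n})$. Together with \eqref{eq:expansion} it yields
\[
\sqrt{n/h}\,\sum_{j\in I}\hat\lambda_j\,(O_n^*\tilde v_j)\otimes(O_n^*\tilde v_j)=\Delta_n+\tilde G_n,
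\]
where $\Delta_n=\sqrt{n/h}\,O_n^*\ccC_nO_n$ is deterministic and $\tilde G_n=G_n+o_P(1)$. Define
\[
F(X,b)=\sup_{0\le t\le1}\big(\|b'(t)\|^2+\|\Pi(X)b''(t)\|^2\big)^{1/2}.
\]
For $j\in I$ we have $\hat v_j=\tilde v_j+o_P(1)$ and $\hat\lambda_j=\lambda+o_P(1)$. Moreover, $O_n^*S_k=\sqrt\lambda B_n''(k/n)+o_P(1)$ uniformly in $k$. Treating the first $p$ components by \eqref{eq:known}, we find that
\[
\hat\ccT^{(d)}=F(\Delta_n+\tilde G_n,B_n)+o_P(1)\qquad\text{on }\{\gap(\Delta_n+\tilde G_n)>0\}.
\]
By Lemma \ref{lem:clt} and Skorokhod's representation, we may pass to versions with $(\tilde G_n,B_n)\to(G,B)$ almost surely. Lemma \ref{lem:spacing} gives $1/\gap(\Delta_n+G)=\cO_P(1)$. By Weyl's inequality, the above event thus has probability tending to one. The bound of \citet{dk} gives, on this event,
\[
\|\Pi(\Delta_n+\tilde G_n)-\Pi(\Delta_n+G)\|\le c\|\tilde G_n-G\|/\gap(\Delta_n+G)=o_P(1).
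\]
Hence $F(\Delta_n+\tilde G_n,B_n)=F(\Delta_n+G,B)+o_P(1)$. The projection $\Pi(\Delta_n+G)$ has rank $l$ almost surely and is independent of $B$. By the rotation invariance of $B''$, the variable $F(\Delta_n+G,B)$ has exactly the law of $\ccM_{p+l}=\ccM_d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Under the rate in (i) we have
\[
\Lambda_n(\eps)\le\frac1{\sqrt h}\sum_{m\le h}\nu_\eps(m)+o(1)\sum_{h<m\le n}\frac1{m\log m}=o(1),
\]
since the last sum is at most $\log(1/\alpha_1)$. So Theorem \ref{thm:positive} applies. Under the rate in (ii), the same computation gives $\Lambda_n(\eps)=\cO(1)$. The gap is then sufficient by \eqref{eq:implies} and \eqref{eq:known}, and it is necessary by Theorem \ref{thm:counter}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:aligned}]
Conditions \eqref{eq:cond} hold in all cases. As in the proof of Corollary 5.1 of \citet{torg}, we have $\|\hat v_1'-\hat v_1\|\le2n^\gamma\|\hat u\|=\cO_P(n^{\gamma-1/2})$, and hence
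\[
|\hat\ccT^{(d)\prime}-\hat\ccT^{(d)}|\le|\hat\lambda_1|^{-1/2}\|\hat v_1'-\hat v_1\|\max_k\|S_k\|=o_P(1).
\]
This step uses no eigenvalue gap.
\end{proof}

\end{document}
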